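# Positive Semidefinite Sparse Regression and Subset Selection with Trace-Norm Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse regression and subset selection when the target and the dictionary are positive semidefinite matrices, the coefficients are non-negative, and error is measured in trace norm. For both problems, a deterministic polynomial-time algorithm selects $O(k/\delta^2)$ dictionary elements and matches the best error attainable with $k$ elements, up to an additive $\delta$ times the norm of the target. The matrices need not commute, and the number selected does not depend on their dimension, rank or conditioning. The guarantee of Bhaskara and Lattanzi covers diagonal matrices and turns relative error $\varepsilon$ into $O(\sqrt{\varepsilon+\delta})$.

We also learn an unknown $n$-dimensional quantum state from $k^2\,\mathrm{poly}(\log N,\log n,1/\delta)$ copies, using collective measurements and $\mathrm{poly}(N,n,1/\delta)$ time. The Bures error is at most a constant times that of the best $k$-sparse mixture of $N$ known states, plus $\delta$. Finally, the regression guarantee is NP-hard to achieve if the dictionary may have a small constant fraction of negative mass.

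## 1 Introduction

Sparse regression is intractable in general, and most algorithms for it assume that the dictionary is incoherent or has a restricted isometry property. Bhaskara, Suresh and Zadimoghaddam [9] and Bhaskara and Lattanzi [8] showed that, under $\ell_1$ error, non-negativity can replace these assumptions. If $k$ non-negative columns explain a non-negative target up to relative error $\varepsilon$, the algorithm of [8] finds $O(k\log(1/\delta)/\delta^2)$ columns with relative error $O(\sqrt{\varepsilon+\delta})$. That paper asks whether the square root is necessary, and proposes matrix variants of the problem for future work.

The matrix analogue of a non-negative vector is a positive semidefinite (PSD) matrix, and the analogue of the $\ell_1$ norm is the trace norm. This leads to the following problem.

▶ **Problem 1** (PSD subset selection). *Given PSD matrices $A_1,\dots,A_N$ and $B_1,\dots,B_m$ of size $n\times n$, and an integer $k\le N$, find $S\subseteq[N]$ of size $k$ that minimizes*
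$$\mathrm{err}(S)=\min_{X\ge0}\ \sum_{i=1}^m\Big\|B_i-\sum_{j\in S}X_{ji}A_j\Big\|_1 .$$

For diagonal matrices, this is the non-negative column subset selection problem of [8].

**Sparse regression.** The main difficulty is already present with one target.

▶ **Problem 2** (PSD sparse regression). *Given PSD matrices $A_1,\dots,A_N,B$ and an integer $k\le N$, find a $k$-sparse $x\ge0$ that minimizes $\|B-\sum_jx_jA_j\|_1$.*

PSD matrices of trace one are quantum states, and the trace norm determines how well a measurement can distinguish two states. When the coefficients sum to one, Problem 2 asks how best to imitate a state by choosing at random among $k$ available preparations.

The classical arguments truncate each dictionary vector so that a multiple of the target dominates it. For matrices, this step itself loses a square root. Let $\rho=e_1e_1^*$, and let $\sigma_\pm$ project onto $\sqrt{1-\varepsilon}\,e_1\pm\sqrt\varepsilon\,e_2$. The average of $\sigma_+$ and $\sigma_-$ is within $2\varepsilon$ of $\rho$ in trace norm. Yet any PSD matrix dominated by a multiple of $\rho$ is at distance at least $2\sqrt{\varepsilon(1-\varepsilon)}$ from each $\sigma_\pm$. A good solution may therefore depend on cancellation between off-diagonal entries, and in signed regression cancellation causes hardness.

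We show that the cancellation possible inside the PSD cone can be handled with no loss. Our proof leaves the dictionary intact and works with the dual witnesses of the trace norm.

**Further related work.** Greedy mixture approximation in relative entropy was studied by Li and Barron [16]. The standard truncation for quantum states, with its square-root loss, is that of Datta and Renner [12]. Shen, Gao and Cheng [21] give sharp trace-distance bounds for a random codebook drawn from a given ensemble, whereas our benchmark is the best sparse combination. Arunachalam and Dutt [4] learn pure states that are superpositions over a structured class.

For classical sparse mixtures, the estimator of [10] is analyzed under coherence conditions, and the general method of [5] takes exponential time. Soft-Bayes [18] is an efficient online method for mixtures with unbounded likelihood ratios. It is the closest classical relative we know of our learning algorithm.

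**Notations.** We write $\preceq$ for the PSD order and $H_+$ for the positive part of a Hermitian matrix. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. For states, the trace distance and the Bures distance are
$$T(\rho,\tau)=\tfrac12\|\rho-\tau\|_1,\qquad d_B(\rho,\tau)=\big(2-2\|\rho^{1/2}\tau^{1/2}\|_1\big)^{1/2}.$$
We use two standard facts [22, Chapter 3].

- **(B1)** $d_B$ is a metric, and $\frac12d_B^2\le T\le d_B$.
- **(B2)** If $r,t$ are the diagonals of $\rho,\tau$ in an orthonormal basis, then $\|\sqrt r-\sqrt t\|_2\le d_B(\rho,\tau)$. Equality holds for some basis.

Input matrices are given explicitly. Matrix functions and convex programs are computed to polynomially many bits. We suppress these rounding errors, since the arguments have inverse-polynomial slack.

### 1.1 Our results

Throughout, $\delta\in(0,1)$. We begin with regression.

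▶ **Theorem 3.** *There is a deterministic algorithm that, given an instance of Problem 2, runs in time polynomial in the input size and $1/\delta$, and outputs $y\ge0$ of sparsity $O(k/\delta^2)$ with*
$$\Big\|B-\sum_jy_jA_j\Big\|_1\le\min_{x\ge0,\ k\text{-sparse}}\Big\|B-\sum_jx_jA_j\Big\|_1+\delta\|B\|_1 .$$
*If all the matrices are states, the same holds with both $x$ and $y$ restricted to probability vectors.*

The same number of elements suffices for any number of targets.

▶ **Theorem 4.** *There is a deterministic algorithm that, given an instance of Problem 1, runs in time polynomial in the input size and $1/\delta$, and outputs $S'$ of size $O(k/\delta^2)$ with*
$$\mathrm{err}(S')\le\min_{|S|=k}\mathrm{err}(S)+\delta\sum_i\|B_i\|_1 .$$

In learning applications the target is available only through copies. We show that polynomial running time is compatible with a number of copies that is polylogarithmic in both the dimension and the dictionary size.

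▶ **Theorem 5.** *Let $\sigma_1,\dots,\sigma_N$ be known $n$-dimensional states, let $\rho$ be unknown, and let $k\le N$. Let $\beta_k$ be the least Bures distance from $\rho$ to a mixture of $k$ of the $\sigma_j$. There is a quantum algorithm that makes collective measurements on $k^2\,\mathrm{poly}(\log N,\log n,1/\delta)$ copies of $\rho$ and runs in time $\mathrm{poly}(N,n,1/\delta)$. With probability at least $9/10$, it outputs descriptions of a state $\hat\rho$ and of a mixture $\hat\tau$ of $O(k/\delta^2)$ of the $\sigma_j$ such that*
$$d_B(\rho,\hat\rho)\le48\beta_k+\delta,\qquad T(\rho,\hat\tau)\le95\beta_k+\delta .$$

Lastly, a short reduction shows that positivity is needed in Theorem 3, even for diagonal matrices.

▶ **Proposition 6.** *Fix a rational $\zeta\in(0,1]$ and $C\ge1$. Consider real matrices $A$ in which negative entries carry at most a $\zeta$ fraction of the $\ell_1$ norm of each column. Given such an $A$, a vector $b\ge0$ and an integer $k$, it is NP-hard to distinguish between the following cases:*

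1. *Some $k$-sparse $x\ge0$ has $Ax=b$.*
2. *Every $Ck$-sparse real vector $y$ has $\|Ay-b\|_1\ge\frac\zeta2\|b\|_1$.*

These four results are proved in Sections 2, 3, 4 and 5, respectively.

### 1.2 The error bounds and their relation to earlier work

The table compares regression guarantees for a target of norm one whose best $k$-sparse error is $\varepsilon$.

| | Dictionary | Sparsity | Error |
|---|---|---|---|
| [9], for $\varepsilon=0$ | non-negative vectors | $O(k/\delta^3)$ | $\delta$ |
| [8] | non-negative vectors | $O(k\log(1/\delta)/\delta^2)$ | $O(\sqrt{\varepsilon+\delta})$ |
| Convex optimization, then spectral sparsification [11] | PSD matrices | $O(n/\delta^2)$ | $\varepsilon+\delta$ |
| Theorem 3 | PSD matrices | $O(k/\delta^2)$ | $\varepsilon+\delta$ |

Thus the square root in [8] is unnecessary, even without commutativity. Compared with spectral sparsification, the dimension is replaced by the sparsity of the benchmark. The substance of our proof lies in the non-commuting case: for diagonal inputs, its key step (Lemma 9) can be replaced by an entrywise minimum.

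The guarantees are additive and use more than $k$ elements. Evidence that a trade-off between accuracy and sparsity is needed, based on planted set cover, appears in [9]. Our iterations solve convex programs, so they are slower than those of [8].

For learning, one can apply the hypothesis selection algorithm of Bădescu and O'Donnell [6] to a net of all $k$-sparse mixtures. This also uses few copies, and it gives a constant factor in trace distance, but it examines at least $\binom Nk$ candidates. Theorem 5 removes this enumeration. Its constant factor is in Bures distance, so if the best trace distance is $\varepsilon$, it guarantees only $O(\sqrt\varepsilon)+\delta$. Its running time is polynomial in the dimension, not in the number of qubits.

## 2 Sparse recovery in trace norm

We use a formulation that also covers subset selection. Let $\rho\succeq0$ have trace at most one. Let $\mathcal K_1,\dots,\mathcal K_N$ be compact convex sets of PSD matrices, all of the same trace $c\in(0,1]$. Their members are called *atoms*, and a *$k$-mixture* is a convex combination of $k$ atoms. Define
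$$e(\tau)=\operatorname{tr}(\rho-\tau)_+=\max_{0\preceq M\preceq I}\operatorname{tr}M(\rho-\tau).$$
Whenever $\operatorname{tr}\tau=c$, we have
$$\|\rho-\tau\|_1=2e(\tau)+c-\operatorname{tr}\rho, \tag{1}$$
so it is enough to minimize $e$.

Our potential smooths $e$ in the manner of Nesterov [17]. The regularizer is weighted by the target and the current iterate, which keeps its size independent of the dimension. We also keep the witness $M$ away from zero. For $\mu\in(0,1)$, let
$$h_\tau(M)=\operatorname{tr}M(\rho-\tau)-\mu\operatorname{tr}(\rho+\tau)M^2,\qquad \Phi_\mu(\tau)=\max_{\mu I\preceq M\preceq I}h_\tau(M).$$
Then
$$e(\tau)-3\mu\le\Phi_\mu(\tau)\le e(\tau). \tag{2}$$
The upper bound is immediate. For the lower bound, take $M=P+\mu(I-P)$, where $P$ projects onto the positive eigenspace of $\rho-\tau$. The linear term is at least $e(\tau)-\mu$, and the regularizer is at most $2\mu$.

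> **Algorithm 1** Smoothed-Greedy
>
> 1. Let $\tau$ be any atom, and set $\mu=1/8$.
> 2. Repeat $5k/\mu^2$ times: find an atom $\sigma$ and $a\in[0,1]$ that minimize $\Phi_\mu((1-a)\tau+a\sigma)$, and set $\tau\leftarrow(1-a)\tau+a\sigma$.
> 3. If $6\mu\le\delta$, return $\tau$. Otherwise halve $\mu$ and go to step 2.

Fix any $k$-mixture $\tau^*$, and write $\varepsilon=e(\tau^*)$. The analysis rests on the following lemma.

▶ **Lemma 7** (Potential drop). *If an iteration of step 2 replaces $\tau$ by $\tau'$, then*
$$\Phi_\mu(\tau')-\varepsilon-2\mu\le\Big(1-\frac{\mu^2}{2k}\Big)\big(\Phi_\mu(\tau)-\varepsilon-2\mu\big).$$

We derive its consequences here and prove it in Section 2.1.

▶ **Corollary 8.** *Algorithm 1 makes at most $960k/\delta^2$ iterations, and its output satisfies $e(\tau)\le\varepsilon+\delta$.*

**Proof.** Call each execution of step 2 a phase. We claim that every phase starts with $e(\tau)\le\varepsilon+12\mu$. This holds initially because $e\le1$. Given the claim for one phase, (2) and Lemma 7 show that the phase ends with
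$$\Phi_\mu(\tau)-\varepsilon-2\mu\le10\mu\exp(-5/2)<\mu .$$
By (2) again, $e(\tau)\le\varepsilon+6\mu$ at that point. This proves the claim for the next phase, as well as the final error bound.

The last value of $\mu$ exceeds $\delta/12$, and the phase lengths grow by a factor of four. The number of iterations is therefore at most $\frac43\cdot5k\cdot144/\delta^2$. ◀

**Proof of Theorem 3.** Discard zero matrices and set $\sigma_j=A_j/\operatorname{tr}A_j$. For the statement about probability vectors, take $\rho=B$ and $\mathcal K_j=\{\sigma_j\}$, and apply (1) and Corollary 8 with accuracy $\delta/2$.

For general coefficients, scale $B$ to a matrix $\rho$ of trace $1/2$. An optimal combination has error at most $1/2$, so its trace $c^*$ is at most one. Let $\delta'=1/\lceil6/\delta\rceil$. For every $c\in\{\delta',2\delta',\dots,1\}$, run Algorithm 1 with $\mathcal K_j=\{c\sigma_j\}$ and accuracy $\delta'$, and keep the best output.

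One of these values has $|c-c^*|\le\delta'$. For that value, some $k$-mixture is within $\delta'$ of the optimal combination in trace norm. By (1) and Corollary 8, the excess error is at most $3\delta'\le\delta\|\rho\|_1$.

It remains to bound the running time. Evaluating $\Phi_\mu$ means maximizing a concave quadratic over $\{\mu I\preceq M\preceq I\}$. Also, $\Phi_\mu$ is convex and $2$-Lipschitz in trace norm, since it is a maximum of affine functions of $\tau$ with gradients $-(M+\mu M^2)$. Each iteration thus consists of $N$ one-dimensional convex problems, and takes polynomial time by the ellipsoid method [14]. ◀

### 2.1 Proving the potential drop

Consider a small step toward each of the $k$ atoms of $\tau^*$. Each step has its own optimal witness $M_j$. If none of the steps makes progress, we would like to combine these witnesses into one that shows $\tau^*$ is no better than $\tau$.

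For diagonal matrices the entrywise minimum does this. In general, two Hermitian matrices have a greatest lower bound only when they are comparable [15]. The next lemma gives a substitute, built from the parallel sum of Anderson and Duffin [2]. Its loss depends only on the sum of the *squared* differences between witnesses, which is the quantity that our regularizer controls.

▶ **Lemma 9** (Common lower bound). *Let $M_0,M_1,\dots,M_k\succeq\mu I$ with $\mu>0$, and put $W=\sum_{j=1}^k(M_0-M_j)^2$. There is a matrix $M_*\succeq0$ such that*
$$M_0-W^{1/2}-W/\mu\ \preceq\ M_*\ \preceq\ M_j\qquad(1\le j\le k).$$

**Proof.** Set $V=W^{1/2}+W/\mu$ and
$$M_*=M_0(M_0+V)^{-1}M_0\succ0 .$$
Write $D_j=M_0-M_j$. Since $D_j^2\preceq W$ and the square root is operator monotone, we have $D_j\preceq|D_j|\preceq W^{1/2}$. Also $D_jM_j^{-1}D_j\preceq D_j^2/\mu\preceq W/\mu$. Expanding $M_0=M_j+D_j$ gives
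$$M_0M_j^{-1}M_0=M_0+D_j+D_jM_j^{-1}D_j\preceq M_0+V .$$
Hence $M_j^{-1}\preceq M_0^{-1}(M_0+V)M_0^{-1}=M_*^{-1}$. Inversion reverses the order, so $M_*\preceq M_j$.

For the lower bound, expand $M_0=(M_0+V)-V$ to get
$$M_*=M_0-V+V(M_0+V)^{-1}V\succeq M_0-V.\qquad◀$$

**Proof of Lemma 7.** Write $\Phi=\Phi_\mu$ and $\tau^*=\sum_{j=1}^k\alpha_j\sigma_j$, where the $\sigma_j$ now denote the atoms of $\tau^*$. Put $\eta=\mu^2/2$ and
$$\tau_j=\tau+\eta\alpha_j(\sigma_j-\tau).$$
Each $\tau_j$ is a candidate for $\tau'$. Let $M_0$ attain $\Phi(\tau)$ and let $M_j$ attain $\Phi(\tau_j)$. Define
$$\gamma_j=\operatorname{tr}(\rho+\tau)(M_0-M_j)^2,\qquad\gamma=\sum_j\gamma_j .$$

The function $h_\tau$ is quadratic, and $M_0$ maximizes it over a convex set containing $M_j$. The linear term of its expansion from $M_0$ toward $M_j$ is therefore non-positive, and
$$h_\tau(M_j)\le\Phi(\tau)-\mu\gamma_j .$$
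By Cauchy–Schwarz, $\operatorname{tr}M_j\tau\le\operatorname{tr}M_0\tau+\sqrt\gamma$. Using also $0\preceq M_j^2\preceq I$, we obtain
$$\begin{aligned}
\Phi(\tau_j)&=h_\tau(M_j)-\eta\alpha_j\operatorname{tr}(M_j+\mu M_j^2)(\sigma_j-\tau)\\
&\le\Phi(\tau)-\mu\gamma_j-\eta\alpha_j\big(\operatorname{tr}M_j\sigma_j-\operatorname{tr}M_0\tau-\sqrt\gamma-\mu\big).
\end{aligned}\tag{3}$$

Let $M_*$ and $W$ be as in Lemma 9. Since $0\preceq M_*\preceq I$, we have $\operatorname{tr}M_*(\rho-\tau^*)\le\varepsilon$. Moreover $\operatorname{tr}\rho W\le\gamma$, and so $\operatorname{tr}\rho W^{1/2}\le\sqrt\gamma$. Because the atoms are PSD,
$$\sum_j\alpha_j\operatorname{tr}M_j\sigma_j\ \ge\ \operatorname{tr}M_*\tau^*\ \ge\ \operatorname{tr}M_*\rho-\varepsilon\ \ge\ \operatorname{tr}M_0\rho-\varepsilon-\sqrt\gamma-\frac\gamma\mu . \tag{4}$$

Sum (3) over $j$ and substitute (4). Since $\operatorname{tr}M_0(\rho-\tau)\ge\Phi(\tau)$ and $2\sqrt\gamma\le\mu+\gamma/\mu$, we get
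$$\begin{aligned}
\sum_{j=1}^k\big(\Phi(\tau)-\Phi(\tau_j)\big)
&\ge\mu\gamma+\eta\Big(\Phi(\tau)-\varepsilon-\mu-2\sqrt\gamma-\frac\gamma\mu\Big)\\
&\ge\eta\big(\Phi(\tau)-\varepsilon-2\mu\big)+\gamma\Big(\mu-\frac{2\eta}\mu\Big).
\end{aligned}$$
The last term vanishes by the choice of $\eta$. The greedy step does at least as well as the average of these $k$ candidates, which proves the lemma. ◀

## 3 Subset selection

Bhaskara and Lattanzi [8] reduce column selection to regression over an infinite dictionary by flattening the target matrix. We use the block-diagonal form of their reduction.

**Proof of Theorem 4.** Let $\rho=B_1\oplus\dots\oplus B_m$, scaled to have trace $1/2$. With $\sigma_j=A_j/\operatorname{tr}A_j$, define
$$\mathcal K_j=\Big\{c\operatorname{diag}(z)\otimes\sigma_j\ :\ z\ge0,\ \sum_{i=1}^m z_i=1\Big\}.$$
The $i$th block of $\sum_{j\in S}\operatorname{diag}(X_{j1},\dots,X_{jm})\otimes A_j$ is $\sum_{j\in S}X_{ji}A_j$, and trace norms add over blocks. So a solution of total trace $c$ supported on $S$ is an $|S|$-mixture with the same error. Conversely, a mixture of $t$ atoms gives a solution supported on at most $t$ indices.

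Try all values of $c$ as in the proof of Theorem 3. By (1) and Corollary 8, the best output has the required size and error.

To implement an iteration, for each $j$ we minimize
$$w\longmapsto\Phi_\mu\Big(\big(1-\textstyle\sum_iw_i\big)\tau+c\operatorname{diag}(w)\otimes\sigma_j\Big)$$
over $w\ge0$ with $\sum_iw_i\le1$. This is a convex Lipschitz function on a simplex, and we can evaluate it in polynomial time. Hence it can be minimized in polynomial time [14]. ◀

## 4 Learning from few copies

The potential $\Phi_\mu$ depends on all of $\rho$, which we can no longer afford to estimate. Instead we maintain a hypothesis $\tau$ and compare it with $\rho$ by measurements. A direct approach needs a measurement for every sparse mixture. We show that one measurement per dictionary element suffices.

Fix
$$\theta=\delta/190,\qquad K=\lceil k/\theta^2\rceil,\qquad p=\theta^2/K .$$
For a positive definite state $\tau$, let $E_j=E_j(\tau)$ be the unique solution of
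$$(\tau+p\sigma_j)E_j+E_j(\tau+p\sigma_j)=2p\sigma_j . \tag{5}$$
This is Personick's least-squares estimator [19]. In the commuting case it equals $p\sigma_j/(\tau+p\sigma_j)$. In general,
$$E_j=2p\int_0^\infty \exp(-s(\tau+p\sigma_j))\,\sigma_j\,\exp(-s(\tau+p\sigma_j))\,ds\succeq0 .$$
The matrix $I-E_j$ solves (5) with right-hand side $2\tau$, so $E_j\preceq I$ by the same formula. Taking traces in (5) gives $\operatorname{tr}\tau E_j\le p$.

▶ **Lemma 10** (Single-element tests suffice). *Suppose that $\operatorname{tr}\rho E_j(\tau)\le(1+\theta^2)p$ for all $j\in[N]$. Let $\tau^*$ be the average of any $K$ dictionary states, with repetitions allowed. Then*
$$d_B(\tau,\tau^*)\le47\big(d_B(\rho,\tau^*)+\theta\big).$$

To find a violated test we use the following result.

▶ **Theorem 11** (Threshold search, Bădescu and O'Donnell [6]). *Let $0\preceq F_1,\dots,F_N\preceq I$ and $\xi\in(0,1/2)$. There is an algorithm that uses $\mathrm{poly}(\log N,\log(1/\xi))$ copies of an unknown state $\varrho$ and reports either an index $j$ with $\operatorname{tr}\varrho F_j>1/2$, or that $\operatorname{tr}\varrho F_j\le3/4$ for all $j$. The report is correct with probability at least $1-\xi$.*

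That algorithm coherently compares counts of the outcomes of the $F_j$ with noisy thresholds. It therefore runs in polynomial time when each $F_j$ has a polynomial-size circuit. We combine it with the matrix multiplicative weights update, as used for learning states in [1].

> **Algorithm 2** Test-and-Update
>
> 1. Set $\tau=I/n$ and $\lambda=\theta^2/4$.
> 2. Using fresh copies, either find $j$ with $\operatorname{tr}\rho E_j(\tau)\ge(1+\theta^2/2)p$, or conclude that $\operatorname{tr}\rho E_j(\tau)\le(1+\theta^2)p$ for all $j$.
> 3. In the first case, replace $\tau$ by $\exp(\log\tau+\lambda E_j)$, normalized to trace one, and go to step 2. In the second case, return $\hat\rho=\tau$.

**Proof of Theorem 5.** We first implement step 2. Take blocks of $\ell=\lceil200/(\theta^4p)\rceil$ copies. Let $F_j$ describe the event that measuring $\{E_j,I-E_j\}$ on each copy of a block gives the first outcome at least $(1+3\theta^2/4)p\ell$ times. By Chebyshev's inequality and monotonicity of binomial tails, this event has probability above $3/4$ if $\operatorname{tr}\rho E_j\ge(1+\theta^2)p$, and below $1/4$ if $\operatorname{tr}\rho E_j\le(1+\theta^2/2)p$. So Theorem 11, applied to $\varrho=\rho^{\otimes\ell}$, performs step 2. Each $F_j$ has a circuit of size $\mathrm{poly}(n,\ell)$.

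Next we bound the number of updates. By the Golden–Thompson inequality, the normalizing constant in step 3 is at most
$$\operatorname{tr}\tau\exp(\lambda E_j)\le1+(\lambda+\lambda^2)\operatorname{tr}\tau E_j\le1+(\lambda+\lambda^2)p .$$
After a correct report, the relative entropy $\operatorname{tr}\rho(\log\rho-\log\tau)$ thus decreases by at least
$$\lambda(1+2\lambda)p-(\lambda+\lambda^2)p=\lambda^2p .$$
It starts at no more than $\ln n$ and is non-negative. So there are at most $R=\lceil\ln n/(\lambda^2p)\rceil$ updates if all reports are correct.

We allow $R+1$ searches and take $\xi=1/(10(R+1))$. Since $R=O(k\theta^{-8}\log n)$ and $\ell=O(k\theta^{-8})$, the bounds on copies, time and failure probability follow.

Finally, round the weights of a Bures-optimal $k$-mixture to multiples of $1/K$, keeping their sum equal to one and changing each by at most $1/K$. The result $\tau^*$ is both a $k$-mixture and an average of $K$ dictionary states. Rounding moves the mixture by at most $k/(2K)$ in trace distance, so (B1) gives $d_B(\rho,\tau^*)\le\beta_k+\theta$. By Lemma 10,
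$$d_B(\hat\rho,\tau^*)\le47\beta_k+94\theta,\qquad d_B(\hat\rho,\rho)\le48\beta_k+95\theta .$$
Apply Theorem 3 to the explicit state $\hat\rho$. It returns a mixture $\hat\tau$ of $O(k/\theta^2)$ dictionary states with $T(\hat\rho,\hat\tau)\le T(\hat\rho,\tau^*)+\theta$. By (B1) and the triangle inequality, $T(\rho,\hat\tau)\le95\beta_k+190\theta$. ◀

### 4.1 Analyzing the tests

The sum of the tests belonging to $\tau^*$ behaves like a likelihood ratio between $\tau^*$ and $\tau$. We first show that this ratio is close to one, in its own eigenbasis. This step uses the bounded transform $(x-1)/(x+1)$, familiar from robust testing [7]. We then transfer the conclusion to the basis that best distinguishes the two states.

**Proof of Lemma 10.** Relabel so that $\tau^*=\frac1K\sum_{i=1}^K\sigma_i$, with corresponding tests $E_i$. Put
$$\beta=d_B(\rho,\tau^*),\qquad \kappa=\beta+\theta,\qquad X=\frac1{\theta^2}\sum_{i=1}^KE_i,\qquad \gamma=\frac1K\sum_{i=1}^K\operatorname{tr}\sigma_iE_i .$$
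The hypothesis gives $\operatorname{tr}\rho X\le1+\theta^2$. Fix an eigenbasis of $X$, with eigenvalues $x_l\ge0$. Let $r,t,b$ be the diagonals of $\rho,\tau,\tau^*$ in this basis. By (B2), $\|\sqrt r-\sqrt b\|_2\le\beta$.

*Step 1: $\gamma$ is small.* Let $G=I-(I+\theta^2X)^{-1}$, so that $0\preceq G\preceq I$. Since $\theta^2X\succeq E_i$,
$$G\succeq I-(I+E_i)^{-1}\succeq E_i/2 .$$
Hence $\operatorname{tr}\tau^*G\ge\gamma/2$. On the other hand, $\operatorname{tr}\rho G\le\theta^2\operatorname{tr}\rho X\le2\theta^2$. As $G$ is diagonal in our basis, the triangle inequality gives $(\operatorname{tr}\tau^*G)^{1/2}\le(\operatorname{tr}\rho G)^{1/2}+\beta$. Therefore
$$\sqrt\gamma\le2\theta+\sqrt2\beta\le2\kappa . \tag{6}$$

*Step 2: $X$ is an approximate likelihood ratio.* Sum (5) over $i$ and divide by $2Kp=2\theta^2$:
$$\frac{\tau X+X\tau}2=\tau^*-\frac1K\sum_i\frac{\sigma_iE_i+E_i\sigma_i}2 .$$
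In particular, $\operatorname{tr}\tau X=1-\gamma$. For every Hermitian $Z$, Cauchy–Schwarz and $E_i^2\preceq E_i$ give
$$\big|\operatorname{tr}\tau^*Z-\operatorname{Re}\operatorname{tr}\tau XZ\big|\le\frac1K\sum_i(\operatorname{tr}\sigma_iE_i^2)^{1/2}(\operatorname{tr}\sigma_iZ^2)^{1/2}\le\sqrt\gamma\,(\operatorname{tr}\tau^*Z^2)^{1/2}. \tag{7}$$

Let $u_l=x_lt_l$. Apply (7) to the diagonal matrix with entries $(b_l-u_l)/(b_l+u_l)$, reading $0/0$ as $0$. This yields $\sum_l(b_l-u_l)^2/(b_l+u_l)\le\gamma$. Consequently
$$\|\sqrt b-\sqrt u\|_2\le2\kappa,\qquad\|\sqrt r-\sqrt u\|_2\le3\kappa . \tag{8}$$

*Step 3: the ratio is close to one.* Put $\psi_l=(x_l-1)/(x_l+1)\in[-1,1]$ and $D^2=\sum_l(u_l+t_l)\psi_l^2$, with $D\ge0$. Since $(u_l+t_l)\psi_l=u_l-t_l$,
$$2\sum_lu_l\psi_l=\sum_l(u_l-t_l)\psi_l+\sum_l(u_l+t_l)\psi_l=D^2-\gamma .$$
Since $2\psi_l\le x_l-1$, we also have $2\sum_lr_l\psi_l\le\theta^2$. Write $r_l=u_l+2\sqrt{u_l}\,v_l+v_l^2$, where $v=\sqrt r-\sqrt u$. By (8) and Cauchy–Schwarz,
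$$\sum_lu_l\psi_l\le\sum_lr_l\psi_l+6\kappa D+9\kappa^2 .$$
Together with (6), these inequalities give $D^2\le12\kappa D+23\kappa^2$, so $D\le14\kappa$. For $\Psi=\operatorname{diag}(\psi)$, this and (8) imply
$$\|\Psi\tau^{1/2}\|_2\le14\kappa,\qquad\|\Psi(\tau^*)^{1/2}\|_2\le D+2\kappa\le16\kappa . \tag{9}$$

*Step 4: changing basis.* Choose a basis that attains equality in (B2) for $\tau$ and $\tau^*$, and let $t',b'$ be their diagonals there. Let $Y$ be diagonal in that basis, with entries $(b'_l-t'_l)/(b'_l+t'_l)$. Then $\|Y\|\le1$, and
$$\Delta^2:=\operatorname{tr}Y(\tau^*-\tau)=\operatorname{tr}(\tau^*+\tau)Y^2=\sum_l\frac{(b'_l-t'_l)^2}{b'_l+t'_l}\ge d_B(\tau,\tau^*)^2 .$$

We apply (7) to $Z=(I-\Psi)Y(I-\Psi)$. Note that $X(I-\Psi)=I+\Psi$, and that $\operatorname{tr}\tau(\Psi Y-Y\Psi)$ is purely imaginary. Using (9) and $\|Y(\tau^*)^{1/2}\|_2\le\Delta$, we find
$$\begin{aligned}
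\operatorname{Re}\operatorname{tr}\tau XZ&=\operatorname{tr}\tau Y-\operatorname{tr}\tau\Psi Y\Psi\le\operatorname{tr}\tau Y+196\kappa^2,\\
\operatorname{tr}\tau^*Z&\ge\operatorname{tr}\tau^*Y-32\kappa\Delta-256\kappa^2,\\
(\operatorname{tr}\tau^*Z^2)^{1/2}&\le\|I-\Psi\|\,\|Y(I-\Psi)(\tau^*)^{1/2}\|_2\le2(\Delta+16\kappa).
\end{aligned}$$
Substituting these into (7) and using (6) gives $\Delta^2\le36\kappa\Delta+516\kappa^2$. Hence $\Delta\le47\kappa$. ◀

## 5 Hardness for signed dictionaries

The reduction follows the pattern of Arora, Babai, Stern and Sweedyk [3]. A projection game consists of a bipartite graph and a map $\pi_e$ for each edge $e=(u,v)$. Labels $a$ at $u$ and $a'$ at $v$ satisfy the edge if $\pi_e(a)=a'$. The value of the game is the largest fraction of edges that one labeling satisfies.

For every constant $s>0$, it is NP-hard to distinguish value one from value at most $s$, for biregular games with constant alphabets [20, 13]. We may assume that the graph is regular. Indeed, if its sides are $L$ and $R$, take $|R|$ copies of $L$ and $|L|$ copies of $R$, and place the game between every pair of copies. This preserves the value.

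**Proof of Proposition 6.** Take $s=1/(256C^2)$, let $E$ be the edge set, and let $k$ be the number of vertices. Each edge $e=(u,v)$ has coordinates $(e,u)$ and $(e,v)$, and one coordinate $(e,a')$ for each right label $a'$. The target $b$ is one on the first two kinds of coordinates and zero on the third, so $\|b\|_1=2|E|$. There is a column for each vertex and label:
$$A_{u,a}=\sum_{e\ni u}\big(\mathbf 1_{(e,u)}+\zeta\mathbf 1_{(e,\pi_e(a))}\big),\qquad A_{v,a'}=\sum_{e\ni v}\big(\mathbf 1_{(e,v)}-\zeta\mathbf 1_{(e,a')}\big).$$
The $k$ columns of a satisfying labeling sum to $b$.

Now suppose that the value is at most $s$ and that $y$ is $Ck$-sparse. The support of $y$ gives each vertex a list of labels. At most $k/8$ vertices have lists longer than $8C$, and by regularity they meet at most $|E|/4$ edges.

Among the other edges, at most $64C^2s|E|=|E|/4$ have a satisfying pair in their lists. Otherwise, choosing random labels from the lists would satisfy more than an $s$ fraction of the edges.

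At least $|E|/2$ edges remain. On each such edge $e=(u,v)$, the selected columns of $u$ and of $v$ have disjoint supports. Let $y_u$ and $y_v$ be the sums of the coefficients at the two endpoints. The coordinates of $e$ contribute error at least
$$|1-y_u|+\zeta|y_u|+|1-y_v|+\zeta|y_v|\ge2\zeta .$$
The total error is therefore at least $\zeta|E|=\frac\zeta2\|b\|_1$. ◀

## 6 Conclusion

Positivity alone permits dimension-free sparse approximation in trace norm, with the optimal $k$-sparse error preserved up to an additive term. Commutativity is not needed, because nearby witnesses have a good common lower bound.

Two questions remain about the learning problem. The first is whether a polynomial-time algorithm with $\mathrm{poly}(k,\log N,\log n,1/\delta)$ copies can reach trace distance $O(\varepsilon)+\delta$ when the best $k$-mixture has trace distance $\varepsilon$. The second is whether the number of copies in Theorem 5 can be made nearly linear in $k$.
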